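# A Short Proof of Strong Convergence to Common Zeros of Sums of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Witthayarat, Cho and Kumam on the strong convergence of a viscosity iteration to a common zero of $A+M_2$ and $B+M_1$, where $A,B$ are inverse-strongly accretive and $M_1,M_2$ are maximal accretive. As in their theorem, the space is uniformly convex and 2-uniformly smooth with a weakly sequentially continuous duality mapping, a common zero exists, and the steps and weights satisfy standard conditions. The proof examines a single subsequence of the iterates. It needs no preliminary proof of asymptotic regularity, no lemma on recursive inequalities, and no distinction between monotone and nonmonotone errors. We also treat finitely many operators and variational inequalities in Hilbert spaces.

## 1. Introduction

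Throughout, $E$ is a uniformly convex and 2-uniformly smooth real Banach space, and $C\subset E$ is nonempty, closed and convex. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The *smoothness constant* $K$ is the best constant in the following inequality, which characterizes 2-uniform smoothness [1]:

$$\|x+y\|^2\le \|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2,\qquad x,y\in E. \tag{1.1}$$

We assume that $J$ is *weakly sequentially continuous*: if $x_n\rightharpoonup x$ weakly, then $Jx_n\to Jx$ weakly\*.

We write $F(T)$ for the fixed point set of $T$ and use the following terms.

1. A mapping is *nonexpansive* if it is 1-Lipschitz, and a *$\theta$-contraction* if it is $\theta$-Lipschitz with $0\le\theta<1$.
2. For $\lambda>0$, a mapping $A:C\to E$ is *$\lambda$-inverse-strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge\lambda\|Ax-Ay\|^2$ for all $x,y\in C$.
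3. An operator $M:E\to2^E$ is *accretive* if $\langle a-b,J(x-y)\rangle\ge0$ whenever $a\in Mx$ and $b\in My$. As in [2], the term *maximal accretive* includes the requirement that each resolvent $J_{M,\rho}=(I+\rho M)^{-1}$, $\rho>0$, be defined on all of $E$.

Halpern [3] approximated fixed points by mixing each iterate with a fixed anchor. Moudafi [4] and Xu [5] replaced the anchor by a contraction $f$. In 2012, Witthayarat, Cho and Kumam [2, Theorem 3.2] proved that the scheme

$$\begin{aligned}
y_n&=\delta_nJ_{M_1,\rho_1}(x_n-\rho_1Bx_n)+(1-\delta_n)J_{M_2,\rho_2}(x_n-\rho_2Ax_n),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n
\end{aligned} \tag{1.2}$$

converges strongly to a common zero of $A+M_2$ and $B+M_1$, under conditions recalled in Section 3. They first obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma [6]. They then use the demiclosedness principle, an existence theorem for sunny nonexpansive retractions, and Xu's lemma on recursive inequalities [7].

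Another approach to such theorems replaces Suzuki's lemma by a lemma of Maingé [8] for errors that are not eventually monotone, and keeps Xu's lemma for the remaining case. Saejung and Yotkaew [9] combined these two scalar lemmas into one criterion.

The closest work of this kind that we know is by Aoyama and Toyoda [10], who studied

$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n \tag{1.3}$$

for strongly nonexpansive sequences $\{S_n\}$. For self-mappings of $C$, their results cover (1.2), even without weak continuity of $J$ or convergence of $\{\delta_n\}$. Their proof takes the limit point from Reich's path convergence theorem [11]. It makes one pass with Maingé's lemma and a second with Xu's lemma, and then transfers the result from anchors to contractions.

In the setting of [2], two short observations replace this machinery.

- Lemma 2.2 constructs the limit point and proves its variational inequality at every *weak limit of approximate fixed points*. We therefore need not show that these weak limits are fixed points.
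- Lemma 2.3 selects indices at which the new error approaches its upper limit and has fallen by at most $o(\alpha_n)$. One passage to the limit along these indices shows that the upper limit is zero.

Besides (1.1), we use only the contraction principle and textbook facts about weak convergence and uniformly convex spaces. What we offer is the shorter proof, and we claim no novelty for the convergence statements. The sources of the ideas are indicated where they are used.

## 2. Preliminaries

We use two elementary limit rules. The first is the sequential form of uniform convexity. The second follows from the weak continuity of $J$, since weakly convergent sequences are bounded.

**(U)** If $\limsup\|a_k\|\le L$, $\limsup\|b_k\|\le L$ and $\liminf\|a_k+b_k\|\ge2L$, then $a_k-b_k\to0$.

**(J)** If $a_k\to a$ and $b_k\rightharpoonup b$, then $\langle a_k,Jb_k\rangle\to\langle a,Jb\rangle$.

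Also, $E$ is strictly convex and reflexive, and $C$ is weakly closed.

Let $D\subset E$ be convex and $F\subset D$. A mapping $Q:D\to F$ is a *retraction* if it fixes every point of $F$. It is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $u\in D$, $t\ge0$ and $Qu+t(u-Qu)\in D$. The following characterization, due to Bruck [12] and Reich [13], serves to name the limit.

**Proposition 2.1.** *For each $u\in D$, at most one $a\in F$ satisfies*

$$\langle u-a,J(p-a)\rangle\le0\qquad\text{for all }p\in F. \tag{2.1}$$

*A mapping $Q:D\to F$ is a sunny nonexpansive retraction if and only if $a=Qu$ satisfies (2.1) for every $u\in D$.*

*Proof.* If the pairs $(u,a)$ and $(v,b)$ satisfy (2.1), adding the inequalities with $p=b$ and $p=a$ gives $\|a-b\|^2\le\langle u-v,J(a-b)\rangle$. Hence $\|a-b\|\le\|u-v\|$, which proves uniqueness and nonexpansiveness. Moreover, (2.1) holds when $u=a$, and it is preserved when $u-a$ is multiplied by $t\ge0$. This proves the "if" part.

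Conversely, let $a=Qu$, $p\in F$ and $0<t\le1$. Since $Q(a+t(u-a))=a$ and $Qp=p$, we have $\|a-p\|^2\le\|a-p+t(u-a)\|^2$. Apply (1.1), cancel $\|a-p\|^2$, divide by $t$, and let $t\to0$. ∎

For a nonexpansive mapping $G:C\to E$, put

$$W(G)=\{p\in C:\ v_m\rightharpoonup p\text{ and }v_m-Gv_m\to0\text{ for some sequence }\{v_m\}\subset C\}.$$

Constant sequences show that $F(G)\subset W(G)$. The next proof uses Browder's approximants [14] in their viscosity form [4, 5]. Comparing them with approximate fixed points is also a known device; see Shioji and Takahashi [15].

**Lemma 2.2.** *Let $G:C\to C$ be nonexpansive with $F(G)\ne\emptyset$, and let $f:C\to C$ be a $\theta$-contraction. Then some $q\in F(G)$ satisfies*

$$\langle f(q)-q,J(p-q)\rangle\le0\qquad\text{for all }p\in W(G). \tag{2.2}$$

*Proof.* For $k\ge1$, let $z_k\in C$ be the fixed point of the contraction $(f+kG)/(k+1)$, so that $f(z_k)-z_k=k(z_k-Gz_k)$. Since $G$ is nonexpansive,

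$$\langle (v-Gv)-(z_k-Gz_k),J(v-z_k)\rangle\ge0,\qquad v\in C.$$

Given $p\in W(G)$, let $v$ run through a sequence as in the definition of $W(G)$. By (J),

$$\langle f(z_k)-z_k,J(p-z_k)\rangle\le0. \tag{2.3}$$

Pairing $p-z_k=(p-f(p))+(f(p)-f(z_k))+(f(z_k)-z_k)$ with $J(p-z_k)$ now gives

$$(1-\theta)\|p-z_k\|^2\le\langle p-f(p),J(p-z_k)\rangle. \tag{2.4}$$

Taking $p\in F(G)$ shows that $\{z_k\}$ is bounded, so $z_k-Gz_k=(f(z_k)-z_k)/k\to0$. A subsequence therefore converges weakly to some $q\in W(G)$. By (2.4) with $p=q$ and (J), it converges strongly. Hence $Gq=q$, and (2.3) passes to the limit to give (2.2). ∎

The last lemma is a weighted discrete analogue of the fluctuation lemma for differentiable functions [16]. Taking a last admissible index is Maingé's idea [8]. Here we allow a small decrease at that index, so that admissible indices exist even for a decreasing sequence.

**Lemma 2.3.** *Let $\{d_n\}$ be a bounded real sequence with upper limit $L$, and let $\alpha_n>0$ with $\sum\alpha_n=\infty$. Then there are indices $n_k\to\infty$ such that*

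$$d_{n_k+1}\to L,\qquad d_{n_k}-d_{n_k+1}\le\alpha_{n_k}/k. \tag{2.5}$$

*Proof.* Fix $k\ge1$, and call $n$ admissible if $d_n-d_{n+1}\le\alpha_n/k$. Some $j\ge k$ is admissible, since otherwise summation gives $d_n\to-\infty$. Choose $m>j$ with $d_m>L-1/k$, and let $n_k$ be the last admissible index less than $m$. Then $n_k\ge k$, and the sequence decreases from index $n_k+1$ to index $m$. Thus $d_{n_k+1}\ge d_m>L-1/k$, which proves (2.5). ∎

## 3. Main Results

Let $A,B:C\to E$ be $\lambda$- and $\beta$-inverse-strongly accretive, respectively, and let $M_1,M_2$ be maximal accretive. Assume that

$$0<\rho_1\le\beta/K^2,\qquad 0<\rho_2\le\lambda/K^2,\qquad \Omega:=(A+M_2)^{-1}(0)\cap(B+M_1)^{-1}(0)\ne\emptyset. \tag{3.1}$$

Fix $\delta\in(0,1)$ and put

$$T_1=J_{M_1,\rho_1}(I-\rho_1B),\qquad T_2=J_{M_2,\rho_2}(I-\rho_2A),\qquad G=\delta T_1+(1-\delta)T_2.$$

We begin with the standard reduction to a fixed point problem, which is also used in [2]. The strict convexity argument is Bruck's [17].

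**Lemma 3.1.** *The mappings $T_1,T_2,G:C\to E$ are nonexpansive, and $F(G)=F(T_1)\cap F(T_2)=\Omega$.*

*Proof.* If $x=J_{M,\rho}u$ and $y=J_{M,\rho}v$, accretivity gives $\|x-y\|^2\le\langle u-v,J(x-y)\rangle$. So resolvents are nonexpansive. For $x,y\in C$, (1.1) gives

$$\|(x-y)-\rho_1(Bx-By)\|^2\le\|x-y\|^2-2\rho_1(\beta-K^2\rho_1)\|Bx-By\|^2\le\|x-y\|^2.$$

Thus $T_1$ is nonexpansive. Also, $T_1x=x$ means $x-\rho_1Bx\in x+\rho_1M_1x$, that is, $0\in Bx+M_1x$. The same reasoning applies to $T_2$. Hence $G$ is nonexpansive and $\Omega=F(T_1)\cap F(T_2)\subset F(G)$.

If $x\in F(G)$ and $w\in\Omega$, then $x-w$ is a proper convex combination of $T_1x-w$ and $T_2x-w$, whose norms are at most $\|x-w\|$. Strict convexity forces $T_1x=T_2x=x$. ∎

Since $A$ and $B$ are defined on $C$, the scheme (1.2) presupposes that its iterates lie in $C$. This is automatic if $f(C)\subset C$ and the resolvents take values in $C$. We take $f$ and $G$ to be self-mappings of $C$, following [2, (1.8) and Lemma 3.1]. Remark 3.3 covers the reading in which $f$ acts on $E$ and the retraction is given.

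**Theorem 3.2.** *Let $E$ be a uniformly convex and 2-uniformly smooth Banach space with a weakly sequentially continuous duality mapping, and let $C,A,B,M_1,M_2,\rho_1,\rho_2$ be as above, with (3.1) in force. Let $f:C\to C$ be a $\theta$-contraction and suppose that $G(C)\subset C$. Let $\{x_n\}\subset C$ be generated by (1.2), where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\delta_n\in[0,1]$ satisfy*

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $0<\liminf\delta_n\le\limsup\delta_n<1$.

*Then there is a unique sunny nonexpansive retraction $Q_\Omega$ of $C$ onto $\Omega$, and $\{x_n\}$ converges strongly to the unique point $q$ with $q=Q_\Omega f(q)$.*

The theorem of [2] is the case $\delta_n\to\delta$.

*Proof.* By Lemma 3.1, $F(G)=\Omega$. Lemma 2.2, applied to constant contractions, solves (2.1) with $F=\Omega$ for every $u\in C$. So $Q_\Omega$ exists and is unique by Proposition 2.1. Applied to $f$, Lemma 2.2 gives $q\in\Omega$ satisfying (2.2). In particular, $q$ is the unique fixed point of the contraction $Q_\Omega f$.

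Put $d_n=\|x_n-q\|$ and $\kappa=1-\theta$. Note that $\|T_ix_n-q\|\le d_n$ for each $i$, and hence $\|y_n-q\|\le d_n$.

*Step 1. The basic estimate.* By (1.2),

$$x_{n+1}-q=\alpha_n(f(q)-q)+r_n,\qquad\|r_n\|\le(1-\kappa\alpha_n)d_n, \tag{3.2}$$

where $r_n=\alpha_n(f(x_n)-f(q))+\beta_n(x_n-q)+\gamma_n(y_n-q)$. Induction gives $d_n\le\max\{d_0,\|f(q)-q\|/\kappa\}$, so $\{x_n\}$ and $\{f(x_n)\}$ are bounded. Pairing (3.2) with $J(x_{n+1}-q)$ and rearranging, we obtain

$$\kappa\,d_nd_{n+1}\le\frac{d_n-d_{n+1}}{\alpha_n}\,d_{n+1}+\langle f(q)-q,J(x_{n+1}-q)\rangle. \tag{3.3}$$

Let $L=\limsup d_n$, and choose $n_k$ by Lemma 2.3. **For the rest of the proof, $n=n_k$ and limits are taken as $k\to\infty$.**

*Step 2. The selected iterates are approximate fixed points.* By (C1)–(C4), there is $c\in(0,\tfrac12)$ such that the coefficients of $x_n$ and of each $T_ix_n$ in (1.2) are eventually at least $c$. Fix $i$, and split off weight $c$ from both $x_n$ and $T_ix_n$. The triangle inequality gives

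$$d_{n+1}\le\alpha_n\|f(x_n)-q\|+c\,\|(x_n-q)+(T_ix_n-q)\|+(1-2c)d_n.$$

Since $\alpha_n\to0$, $d_{n+1}\to L$ and $\limsup d_n\le L$, we get

$$\liminf\|(x_n-q)+(T_ix_n-q)\|\ge2L.$$

By (U), $x_n-T_ix_n\to0$ for each $i$. Hence $x_n-Gx_n\to0$ and, by (1.2), $x_{n+1}-x_n\to0$. In particular, $d_n\to L$.

*Step 3. The upper limit is zero.* Along a further subsequence, $x_n\rightharpoonup p$. By Step 2, $p\in W(G)$ and $x_{n+1}\rightharpoonup p$. By (2.5), the first term on the right of (3.3) is at most $d_{n+1}/k$. Therefore (3.3), (J) and (2.2) give

$$\kappa L^2\le\langle f(q)-q,J(p-q)\rangle\le0.$$

Thus $L=0$, so the whole sequence converges strongly to $q$. ∎

The use of uniform convexity in Step 2 is the familiar one behind the strong nonexpansiveness of averaged mappings [18].

**Remark 3.3.** In the statement of [2, Theorem 3.2], $f$ is a contraction of $E$ and the domain of $Q_\Omega$ is unspecified. Suppose that $Q_\Omega$ is regarded as a given sunny nonexpansive retraction onto $\Omega$, defined on a convex set containing $\Omega\cup f(\Omega)$. Then convergence to $q=Q_\Omega f(q)$ holds without either of the assumptions $f(C)\subset C$ and $G(C)\subset C$.

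Indeed, $Q_\Omega f$ is a contraction of the closed set $\Omega$. By Proposition 2.1, its fixed point $q$ satisfies the inequality in (2.2) for all $p\in\Omega$. It remains to check that $W(G)\subset\Omega$, which follows by an argument of Opial's type [19]. Let $v_m\rightharpoonup p$ and $v_m-Gv_m\to0$, and put $h=(p-Gp)/2$. Using $\|a+h\|^2\ge\|a\|^2+2\langle h,Ja\rangle$ twice, and then (J), we get

$$\|v_m-Gp\|^2-\|v_m-p\|^2\ge2\langle h,J(v_m-p)\rangle+2\langle h,J(v_m-p+h)\rangle\to2\|h\|^2.$$

But $\|v_m-Gp\|\le\|v_m-p\|+o(1)$, so $h=0$. Thus (2.2) holds, and Steps 1–3 apply unchanged.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, if $f$ is the constant $u\in C$, then $x_n\to Q_\Omega u$.*

*Proof.* In this case $Q_\Omega f$ is the constant $Q_\Omega u$. ∎

## 4. Applications

### 4.1. Convex Feasibility Problems

The number of operators plays no role in the argument.

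**Theorem 4.1.** *Let $E$, $C$, $f$, $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\gamma_n\}$ be as in Theorem 3.2. For $1\le i\le N$, let $A_i:C\to E$ be $\lambda_i$-inverse-strongly accretive, let $M_i$ be maximal accretive, let $0<\rho_i\le\lambda_i/K^2$, and put $T_i=J_{M_i,\rho_i}(I-\rho_iA_i)$. Suppose that $\Omega=\bigcap_i(A_i+M_i)^{-1}(0)\ne\emptyset$, and that some convex combination $G$ of the $T_i$ with positive weights maps $C$ into $C$. Let $\{x_n\}\subset C$ satisfy*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\sum_{i=1}^N\delta_{i,n}T_ix_n,$$

*where $\delta_{i,n}\ge0$, $\sum_i\delta_{i,n}=1$, and $\liminf_n\delta_{i,n}>0$ for each $i$. Then $\{x_n\}$ converges strongly to the unique point $q$ with $q=Q_\Omega f(q)$.*

*Proof.* The proof of Lemma 3.1 applies to any finite convex combination with positive weights. The coefficients $\beta_n$ and $\gamma_n\delta_{i,n}$ are eventually bounded below by a common positive constant. Hence the proof of Theorem 3.2 applies with $y_n=\sum_i\delta_{i,n}T_ix_n$. ∎

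### 4.2. Hilbert Spaces

Let $E=H$ be a real Hilbert space. Write $P_C$ for the metric projection onto $C$, and put

$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\text{ for all }v\in C\}.$$

**Theorem 4.2.** *Let $A,B:C\to H$ be $\lambda$- and $\beta$-inverse-strongly monotone, with $\Omega=VI(C,A)\cap VI(C,B)\ne\emptyset$. Let $f:C\to C$ be a contraction, let $0<\rho_1\le2\beta$ and $0<\rho_2\le2\lambda$, and let the weights be as in Theorem 3.2. For every $x_0\in C$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big[\delta_nP_C(x_n-\rho_1Bx_n)+(1-\delta_n)P_C(x_n-\rho_2Ax_n)\big]$$

*converges strongly to the unique point $q$ with $q=P_\Omega f(q)$.*

*Proof.* Here $J=I$ and $K^2=1/2$. Take $M_1=M_2=N_C$, the normal cone operator of $C$. Its resolvents equal $P_C$, and $(A+N_C)^{-1}(0)=VI(C,A)$, and likewise for $B$. Inequality (2.1) identifies $Q_\Omega$ with the restriction of $P_\Omega$ to $C$. Now apply Theorem 3.2. ∎

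The limit is written as $P_\Omega x_0$ in [2, Theorem 4.2]. This agrees with ours when $f\equiv x_0$, but in general the limit depends on $f$, as the case $A=B=0$ shows.
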